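# How small can a restricted convergence domain be? Lower bounds for variants of Chebyshev–Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George studied a two-step variant of the Chebyshev–Halley methods, with parameters $\alpha,\delta,\theta$, assuming a modulus of continuity for the second derivative only within distance $1/K$ of the starting point. Here $K$ bounds the normalized second derivative, and $\eta$ will bound the first Newton step. We replace the radius by $\rho/K$, $\rho<1$. For $\alpha,\delta\in[0,1]$ and $|\theta|\le2$ we construct smooth systems in Euclidean $\mathbb R^3$ on which the method breaks down, although the second derivative is constant on the smaller ball and $K\eta\le\frac12-\gamma(1-\rho)^2$, with $\gamma>0$ independent of $\rho$. If also $\delta\le\alpha$ and $0\le\theta\le\frac12$, the order $(1-\rho)^2$ is sharp. For $\alpha=1$, $\theta=0$ and $\delta\in\{0,1\}$ we find the best bound on $K\eta$ over all real Banach spaces, for a second derivative constant on the ball, when $\rho$ lies in one of infinitely many intervals accumulating at $1$.

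*Mathematics Subject Classification*: 65J15, 65H10, 47J25.

*Key words and phrases*: Chebyshev–Halley method, restricted convergence domain, Kantorovich condition, extremal operator.

**1. Introduction.** Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be twice Fréchet differentiable. To solve
$$F(x)=0, \tag{1.1}$$
Wang and Kou [11] modified the Chebyshev–Halley family [6] so that each step inverts only $F'(x_n)$. Argyros and George [1] added the parameter $\alpha$. At the point $x_n$ put
$$s=-F'(x_n)^{-1}F(x_n),\qquad \xi\cdot\xi'=-F'(x_n)^{-1}F''(x_n)(\xi,\xi'),\qquad s^{j+1}=s\cdot s^j .$$
In this notation the method is
$$\begin{aligned} z_n&=x_n+s+\tfrac\alpha2s^2+\tfrac\delta2s^3+\tfrac{\delta^2}2s^4,\\ x_{n+1}&=z_n+v+(s+\theta v)\cdot v,\qquad v=-F'(x_n)^{-1}F(z_n).\end{aligned}\tag{1.2}$$

Write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. Throughout, $F'(x_0)$ is invertible, $K,\eta>0$, and $\bar U(x_0,1/K)\subseteq D$. For $0\le\rho\le1$ we consider the conditions

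- $(\mathcal H_1)$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;
- $(\mathcal H_2)$ $\|F'(x_0)^{-1}F''(x)\|\le K$ on $D$;
- $(\mathcal H_3^\rho)$ $\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le w_0(\|x-y\|)$ on $U(x_0,\rho/K)$, with $w_0$ nonnegative and nondecreasing.

In [11] the last inequality is required on the whole domain. The semilocal contribution of [1] is that $\rho=1$ is enough, which permits a smaller modulus $w_0$ and hence a larger $K\eta$. We ask how much further the ball can shrink, and how large $K\eta$ can become.

The most favorable modulus is $w_0=0$. So let $h^*(\rho)$ be the supremum of those $h\le1/2$ for which (1.2) is well defined and converges to a solution, in all spaces, whenever $K\eta\le h$ and the three conditions hold with $w_0=0$. No criterion based on these conditions can allow a constant above $h^*(\rho)$, whatever the modulus. We prove the following.

(a) If $\alpha,\delta\in[0,1]$ and $|\theta|\le2$, then $h^*(\rho)\le\frac12-\gamma(1-\rho)^2$ for some $\gamma=\gamma(\alpha,\delta,\theta)>0$. This covers all the parameters of [11].

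(b) If
$$0\le\delta\le\alpha\le1,\qquad 0\le\theta\le\tfrac12, \tag{1.3}$$
then $h^*(\rho)\ge\frac12-\frac12(1-\rho)^2$. For these parameters, the ball chosen in [1] is therefore the smallest one about $x_0$ that can yield Kantorovich's constant $1/2$ [9].

(c) If $\alpha=1$, $\theta=0$ and $\delta\in\{0,1\}$, then $h^*$ is constant on each of infinitely many intervals accumulating at $1$. Scalar recurrences give these intervals, the values on them, and $h^*(0)$.

For instance, with $\alpha=1$ and $\delta=\theta=0$ we have $0.400\le h^*(0)\le0.405$, while $h^*$ takes a single value, close to $0.492$, on all of $[0.493,0.712]$. The criterion of [1] requires $K\eta<0.48$ even for $\rho=1$ and $w_0=0$.

The closest earlier results are sufficient conditions. Convergence with a merely bounded second derivative was studied in [7] for third order methods and in [5] for modified Chebyshev–Halley methods. Chebyshev-like methods for quadratic equations are treated in [4]. We know of no earlier example in which (1.2) fails with $K\eta<1/2$, and of no lower bound for the radius in $(\mathcal H_3^\rho)$.

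Several tools are borrowed. Prescribing derivatives at the iterates is common in complexity lower bounds [2, 8], and the logarithmic cutoff used for this is standard. Our comparison sequence comes from the two-step method of [10]. The multiplication table in Section 4 was suggested by the description of Newton iterates through tree dimension in [3].

Sections 2, 3 and 4 prove (b), (a) and (c), respectively. Section 5 evaluates the constants.

**2. Semilocal convergence.** We begin with the scalar functions used in all the proofs. Put $f_h(t)=h-t+t^2/2$, $\tau(h)=1-\sqrt{1-2h}$, and
$$\bar z=h+\tfrac\alpha2ch^2+\tfrac\delta2c^2h^3+\tfrac{\delta^2}2c^3h^4,\qquad \bar v=f_h(\bar z),\qquad \bar e=c(h+\theta\bar v)\bar v,$$
$$\Psi(h,c)=\bar z+\bar v+\bar e .$$
Thus $\Psi(h,c)$ is the first iterate of (1.2) for $f_h$ from $0$, when $f_h''=1$ is replaced by $c$. We have $f_h(t+(1-t)y)=(1-t)^2f_\mu(y)$ for $\mu=f_h(t)/(1-t)^2$. The whole scalar sequence is therefore
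$$t_0=0,\qquad t_{n+1}=t_n+(1-t_n)\Psi(\mu_n,c),\qquad 1-2\mu_n=\frac{1-2h}{(1-t_n)^2}. \tag{2.1}$$

With $\bar g=\bar z-h$ and $\bar d=\bar v+\bar e$, expansion gives
$$2\bar v=(1-\alpha)ch^2+(\alpha-\delta)c^2h^3+(\delta-\delta^2)c^3h^4+\delta^2c^4h^5+c\bar g^2+(1-c)\bar z^2, \tag{2.2}$$
$$f_h(\Psi)=c\big[\bar g\bar v+\bar z\bar e+(\tfrac12-\theta)\bar v^2+\bar v\bar e+\tfrac12\bar e^2\big]+(1-c)(\bar z\bar d+\tfrac12\bar d^2). \tag{2.3}$$
Assume (1.3), $0<h\le1/2$ and $0<c\le1$. Then both right-hand sides are positive. Also $\bar z\le23/32$ and $\bar v\le f_h(h)\le1/8$, so $\Psi<1$. Hence $h<\Psi(h,c)<\tau(h)$, and $t_n$ increases to $\tau(h)$.

LEMMA 2.1. *Assume (1.3), $0<h\le1/2$ and $0<c\le1$. Let $G:U(0,1)\subset X\to X$ be twice differentiable, with $G'(0)=I$, $\|G(0)\|\le h$ and $\|G''\|\le c$. Suppose that $\|G''(y)-G''(0)\|\le1-c$ on $U(0,\tau(h))$. If $\theta=0$, it is enough to suppose this on the segment from $0$ to $-G(0)$. Then the first iterate of (1.2) from $0$ satisfies*
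$$\|x_1\|\le\Psi,\qquad \|G'(x_1)^{-1}G(x_1)\|\le\frac{f_h(\Psi)}{1-\Psi},\qquad\text{where }\Psi=\Psi(h,c).$$

*Proof.* Write $G(y)=y-s-\frac12y\cdot y+R(y)$. Put $z=z_0$, $g=z-s$, $e=(s+\theta v)\cdot v$ and $d=v+e$. Then
$$2v=(1-\alpha)s^2+(\alpha-\delta)s^3+(\delta-\delta^2)s^4+\delta^2s^5+g\cdot g-2R(z), \tag{2.4}$$
$$-G(x_1)=g\cdot v+z\cdot e+(\tfrac12-\theta)v\cdot v+v\cdot e+\tfrac12e\cdot e-R(z+d)+R(z). \tag{2.5}$$
The product has norm at most $c$, so $\|g\|\le\bar g$ and $\|z\|\le\bar z$. The mean value inequality gives $\|R'(y)\|\le(1-c)\|y\|$ on $U(0,\tau(h))$. Comparing (2.4) with (2.2), we get $\|v\|\le\bar v$, hence $\|e\|\le\bar e$ and $\|x_1\|\le\Psi$. Comparing (2.5) with (2.3) then gives $\|G(x_1)\|\le f_h(\Psi)$.

Now let $\theta=0$, with the hypothesis only on the segment. We still have $\|R(s)\|\le(1-c)h^2/2$ and $\|R'(s)\|\le(1-c)h$. Expanding $G$ at $s$ gives
$$\|v-(\tfrac12s^2-g+s\cdot g)\|\le(1-c)(\tfrac12h^2+h\bar g)+\tfrac c2\bar g^2.$$
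The bracket on the left is half the sum of the first four terms on the right of (2.4), so again $\|v\|\le\bar v$. Since $v-d+s\cdot d=s\cdot e$, the same expansion gives
$$\|G(x_1)\|\le ch\bar e+(1-c)h\bar d+c(\bar g\bar d+\tfrac12\bar d^2)\le f_h(\Psi).$$
In both cases $\|G'(x_1)^{-1}\|\le1/(1-\Psi)$ by the Banach lemma. ∎

To *normalize by* $\tilde K\ge K$ will mean to replace $F$ by $x\mapsto\tilde KF'(x_0)^{-1}F(x_0+x/\tilde K)$. Method (1.2) commutes with this change.

THEOREM 2.2. *Assume (1.3), $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_3^\rho)$. Put $\tilde K=K+w_0(2\eta)$, and suppose that*
$$h:=\tilde K\eta\le\tfrac12-\tfrac12(1-\rho)^2 .$$
*Then (1.2) is well defined and converges to a solution $x^*$ of (1.1). Moreover, $\|x_n-x^*\|\le(\tau(h)-t_n)/\tilde K$, where $t_n$ is given by (2.1) with $c=K/\tilde K$.*

*Proof.* Normalize by $\tilde K$, and note that $\tau(h)\le\min\{\rho,2h\}$. We show by induction that
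$$\|x_n\|\le t_n,\qquad \|F'(x_n)^{-1}F(x_n)\|\le(1-t_n)\mu_n. \tag{2.6}$$
This holds for $n=0$. Given (2.6), put $a=1-t_n$, so that $\|F'(x_n)^{-1}\|\le1/a$, and define
$$G_n(y)=a^{-1}F'(x_n)^{-1}F(x_n+ay),\qquad y\in U(0,1). \tag{2.7}$$
Since $t_n+a\tau(\mu_n)=\tau(h)$, Lemma 2.1 applies to $G_n$ with $\mu_n$ in place of $h$. It yields $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ and (2.6) for $n+1$.

Thus $x_n$ converges, with the stated estimate. The limit solves (1.1), because $\|F'(x_n)\|\le2$ and $(1-t_n)\mu_n\le t_{n+1}-t_n\to0$. ∎

**3. Failure on smaller domains.** The next lemma changes the second derivative at finitely many points at almost no cost in $K$.

LEMMA 3.1. *Let $\dim X<\infty$ and let $F_0:X\to X$ be a quadratic polynomial. Let $\xi_1,\dots,\xi_N$ be distinct points, $C_1,\dots,C_N$ symmetric bilinear maps, and $\varepsilon'>0$. There is a $C^\infty$ map $F$, equal to $F_0$ outside the balls $U(\xi_j,\varepsilon')$, such that*
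$$F(\xi_j)=F_0(\xi_j),\qquad F'(\xi_j)=F_0'(\xi_j),\qquad F''(\xi_j)=C_j,$$
*and every $F''(x)$ is within $\varepsilon'$ of a convex combination of $F_0''$ and one $C_j$.*

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Fix a Euclidean norm $|\cdot|$. For $0<t<1$ put $\chi_t(y)=\chi(t\ln|y|)$ and $\chi_t(0)=1$. This function is smooth and vanishes for $|y|\ge e^{-1/t}$. Its first two derivatives are $O(t/|y|)$ and $O(t/|y|^2)$.

For each $j$, add to $F_0$ the term $\frac12\chi_t(y)(C_j-F_0'')(y,y)$, where $y=x-\xi_j$. For small $t$ the supports are disjoint, and on the $j$th one $F''=(1-\chi_t)F_0''+\chi_tC_j+O(t)$. ∎

We use the lemma as follows. Let $\|F_0''\|\le1$, and run finitely many steps of (1.2) on $F_0$, replacing $F_0''$ at some of them by symmetric bilinear maps of norm at most $1$. If the iterates are distinct, then for small $\varepsilon'$ this is a true run of (1.2) on a smooth $F$ with $\|F''\|\le1+\varepsilon'$.

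Define
$$\Lambda(d,c)=1-\Psi\big(\tfrac{1-d}2,c\big),\qquad \lambda(c)=\Lambda(0,c).$$
These are polynomials with real coefficients, and
$$\lambda(c)=b-\tfrac12b^2-\tfrac c4b^2-\tfrac{\theta c}4b^4,\qquad b=\tfrac12-\tfrac{\alpha c}8-\tfrac{\delta c^2}{16}-\tfrac{\delta^2c^3}{32}.$$
Let $\alpha,\delta\in[0,1]$ and $|\theta|\le2$. At $c=1$ we have $9/32\le b\le1/2$, so $0<\lambda(1)<1$. Also $\lambda'(0)=-(4\alpha+4+\theta)/64\ne0$, so $\lambda$ is not constant.

THEOREM 3.2. *Let $\alpha,\delta\in[0,1]$, $|\theta|\le2$ and $\varepsilon>0$. There is $\gamma>0$ with the following property. For every $\rho\in[0,1)$ there are a $C^\infty$ map $F$ of Euclidean $\mathbb R^3$ into itself and constants $K,\eta$ such that, with $x_0=0$:*

(i) *$F'(x_0)=I$, conditions $(\mathcal H_1)$ and $(\mathcal H_2)$ hold with $D=\mathbb R^3$, and $K\eta\le\frac12-\gamma(1-\rho)^2$;*

(ii) *$F''$ is constant on $U(x_0,\rho/K)$, and $\|F''(x)-F''(y)\|\le\varepsilon K$ for all $x,y\in\mathbb R^3$;*

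(iii) *method (1.2) reaches an iterate at which $F'$ is singular.*

*Proof.* On $\mathbb R\times\mathbb R^2$ define
$$(t,y)\circ(t',y')=(tt'-\langle y,y'\rangle,\ ty'+t'y).$$
The squared length of this vector is $t^2t'^2+\langle y,y'\rangle^2+t^2|y'|^2+t'^2|y|^2$, so the product has norm $1$. Identify the span of $e_1,e_2$ with $\mathbb C$. On this plane $\circ$ is complex multiplication.

Let $F_0(x)=x-he_1-\frac12x\circ x$. For $x\in\mathbb C$ we have $F_0(x)=-f_h(x)$, and $F_0'(x)$ multiplies $\mathbb C$ by $1-x$ and $e_3$ by $1-\operatorname{Re}x$. Thus $F_0'(x)$ is singular exactly when $\operatorname{Re}x=1$.

Let $Q_\varphi$ be the rotation about $e_3$ that multiplies $\mathbb C$ by $e^{i\varphi}$. If we use $Q_\varphi F_0''$ in place of $F_0''$ at $x_n\in\mathbb C$, the next iterate stays in $\mathbb C$. As in (2.1), it is given by
$$1-x_{n+1}=(1-x_n)\,\Lambda\Big(\frac{1-2h}{(1-x_n)^2},e^{i\varphi}\Big). \tag{3.1}$$

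We first construct the final steps. Since $\lambda$ is not constant, $\operatorname{Im}\lambda(e^{i\varphi})$ is a nonzero trigonometric polynomial. Choose $\varphi_0\in(0,\varepsilon/4)$ so that $\lambda(e^{i\varphi_0})$ is not real and $0<|\lambda(e^{i\varphi})|<1$ on $[0,\varphi_0]$. Then choose $m$ with $\operatorname{Re}\lambda(e^{i\varphi_0})^m<0$. Consider
$$A_0=1,\qquad A_{j+1}=A_j\Lambda(d_0/A_j^2,e^{i\varphi})\quad(j<m).$$
For $d_0=0$ we have $A_j=\lambda(e^{i\varphi})^j$. By continuity we can fix $d_0\in(0,1)$ so small that:

- $0<|A_{j+1}|<|A_j|$ for $j<m$ and $0\le\varphi\le\varphi_0$;
- $\min_{j\le m}\operatorname{Re}A_j$ is positive at $\varphi=0$ and negative at $\varphi=\varphi_0$;
- $\lambda(1)/2\le\Lambda(d,1)\le(1+\lambda(1))/2$ for $0\le d\le d_0$.

Fix $\varphi\in(0,\varphi_0)$ at which this minimum vanishes, and let $N$ be the first index with $\operatorname{Re}A_N=0$. None of these choices depends on $\rho$.

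Next we postpone these steps until the iterates have left the ball. By the intermediate value theorem, choose successively $d_k\in(0,d_{k-1})$ with $d_k=d_{k-1}\Lambda(d_k,1)^2$. Put $\beta_k=\sqrt{d_k/d_0}$. Then $\beta_k\to0$ and $\beta_k\ge\frac12\lambda(1)\beta_{k-1}$. The least $k$ with $\beta_k<1-\rho$ therefore satisfies $\beta_k\ge\frac12\lambda(1)(1-\rho)$. For this $k$ take
$$h=\tfrac12(1-d_k)\le\tfrac12-\tfrac18d_0\lambda(1)^2(1-\rho)^2 .$$

Make $k$ steps with $F_0''$, followed by $N$ steps with $Q_\varphi F_0''$. By (3.1),
$$1-x_j=\sqrt{d_k/d_{k-j}}\quad(0\le j\le k),\qquad 1-x_{k+j}=\beta_kA_j\quad(0\le j\le N).$$
The iterates are distinct, since $|1-x_n|$ strictly decreases. The first singular derivative occurs at $x_{k+N}$. All the points where $F_0''$ was replaced have norm at least $1-\beta_k>\rho$.

Apply Lemma 3.1 at these points, and put $K=1+\varepsilon'$, $\eta=h$ and $\gamma=d_0\lambda(1)^2/16$. Since $\|Q_\varphi F_0''-F_0''\|\le\varphi<\varepsilon/4$, assertions (i)–(iii) hold for small $\varepsilon'$. ∎

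REMARK 3.3. (a) The map $F$ is quadratic outside at most $m$ arbitrarily small balls, and $m$ does not depend on $\rho$. Newton's method converges on the same problem, by Kantorovich's theorem.

(b) The last iterate has real part $1$ and is not real, so it lies outside $\bar U(x_0,1/K)$. This escape persists under small changes of the starting point.

**4. Exact convergence criteria.** In this section $\alpha=1$, $\theta=0$ and $0\le\delta\le1$. Start from $(b_0,\Delta_0,q_0)=(1,h,0)$. As long as $a_n:=b_n-q_n$ is positive, define
$$\begin{aligned}
\Delta_n'&=\frac{\Delta_n^2}{2b_n},\qquad q_n'=\frac{q_n(\Delta_n+q_n/2)}{a_n},\qquad \sigma_n=\Delta_n+q_n+q_n',\\
r_n&=q_n'+\frac{\sigma_n^2}{2a_n}+\frac{\delta\sigma_n^3}{2a_n^2}+\frac{\delta^2\sigma_n^4}{2a_n^3},\\
\kappa_n&=\frac{(\Delta_n+q_n+r_n/2)r_n+q_n\Delta_n'}{a_n},\\
q_{n+1}&=\kappa_n+\frac{\sigma_n(r_n+\kappa_n+\Delta_n')}{a_n},\qquad b_{n+1}=b_n-\Delta_n-\Delta_n'.
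\end{aligned}\tag{4.1}$$
If $a_{n+1}>0$, continue with $\Delta_{n+1}=\Delta_n'(\Delta_n+\Delta_n'/2)/b_{n+1}$. Call $h\in(0,1/2]$ *admissible* if all $a_n$ are positive, and let $h_0$ be the supremum of the admissible values.

We need two properties of this recurrence. First, replace $h$ by $\vartheta h$ with $0<\vartheta<1$. By induction, neither $a_n$ nor $b_n$ decreases, while $\Delta_n$ and $q_n$ are multiplied by at most $\vartheta^{3^n}$. So every $h\in(0,h_0)$ is admissible and has $q_n\to0$.

Second, $h$ is admissible if the recurrence reaches an index with
$$\Delta_n+q_n\le a_n/4. \tag{4.2}$$
Indeed, by homogeneity we may take $a_n=1$. Then
$$q_n',\Delta_n'\le\tfrac1{32},\quad \sigma_n\le\tfrac9{32},\quad r_n<0.09,\quad \kappa_n<0.035,\quad q_{n+1}<0.08.$$
Hence $a_{n+1}>0.6$ and $\Delta_{n+1}<0.02$, so (4.2) holds for $n+1$. In particular $h_0\ge1/4$.

LEMMA 4.1. *If $(\mathcal H_1)$ and $(\mathcal H_2)$ hold and $h=K\eta<h_0$, then (1.2) is well defined and converges to a solution of (1.1).*

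*Proof.* Normalize by $K$, so that $F'$ is $1$-Lipschitz. We compare $x_n$ with the sequence
$$p_0=0,\qquad p_n'=p_n-F'(p_n)^{-1}F(p_n),\qquad p_{n+1}=p_n'-F'(p_n)^{-1}F(p_n').$$
The Banach lemma and the Taylor estimates $\|F(p_n')\|\le\Delta_n^2/2$ and $\|F(p_{n+1})\|\le\Delta_n'(\Delta_n+\Delta_n'/2)$ give, by induction,
$$\|p_n\|\le1-b_n,\qquad\|p_n'-p_n\|\le\Delta_n,\qquad\|p_{n+1}-p_n'\|\le\Delta_n'.$$
These bounds on the increments sum to at most $1$, so $p_n$ converges to a solution. It remains to show that $\|x_n-p_n\|\le q_n$.

Assume this for some $n$, and drop the index $n$. Then $\|F'(x)^{-1}\|\le1/a$. For $y=x+s$ we have
$$F'(x)(y-p')=[F(p)-F(x)-F'(x)(p-x)]+(F'(p)-F'(x))(p'-p). \tag{4.3}$$
This gives in turn $\|y-p'\|\le q'$, $\|s\|\le\sigma$ and $\|z-p'\|\le r$.

To see that $z\in U(0,1)$, we check that $\Delta+r<b$, using $q'\le(\Delta+q)^2/(2a)$. If $\sigma\le a/2$, then $\Delta\le a/2$ and $r\le11a/32$, which suffices. If $\sigma>a/2$, then $\Delta+q>a/3$. Hence $\kappa\ge r/3$ and $q_{n+1}\ge r$, so $b-\Delta-r\ge a_{n+1}>0$.

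Finally,
$$F'(x)(z+v-p_{n+1})=[F'(x)(z-p')-F(z)+F(p')]+(F'(p)-F'(x))(p_{n+1}-p'). \tag{4.4}$$
The bracket has norm at most $(\Delta+q+r/2)r$. Therefore $\|z+v-p_{n+1}\|\le\kappa$ and $\|v\|\le r+\kappa+\Delta'$. Adding $s\cdot v$ gives $\|x_{n+1}-p_{n+1}\|\le q_{n+1}$. ∎

By Lemma 4.1 and Theorem 3.2, $h_0\le h^*(0)<1/2$. Write $\Psi(h)=\Psi(h,1)$ and
$$T(h)=\frac{f_h(\Psi(h))}{(1-\Psi(h))^2}.$$
For $c=1$, the sequence (2.1) has $\mu_n=T^n(h)$. By (2.2) and (2.3), $\Psi(h)$ and $f_h(\Psi(h))$ are nonzero polynomials with nonnegative coefficients. Since $T(0)=0$ and $T(1/2)=1/2$, the map $T$ is an increasing homeomorphism of $[0,1/2]$. By (2.1), $T(h)<h$ in the interior. For $k\ge1$ define $h_k=T^{-k}(h_0)$ and
$$\rho_k^-=1-(1-h_1)\prod_{j=2}^k(1-\Psi(h_j)),\qquad \rho_k^+=1-\prod_{j=1}^k(1-\Psi(h_j)). \tag{4.5}$$
Then $h_k$ increases to $1/2$, $\rho_k^-<\rho_k^+<1$, and $\rho_k^\pm\to1$. For $h=h_k$ and $c=1$, these radii are $t_{k-1}+(1-t_{k-1})\mu_{k-1}$ and $t_k$. Both expressions increase strictly with $h$.

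THEOREM 4.2. *Let $\alpha=1$, $\theta=0$ and $0\le\delta\le1$.*

(i) *$h^*(0)=h_0$.*

(ii) *Let $k\ge1$, $\rho\ge\rho_k^-$ and $0<h<h_k$. There is $\varepsilon>0$ such that (1.2) is well defined and converges to a solution whenever $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_3^\rho)$ hold with $K\eta\le h$ and $w_0(1/K)\le\varepsilon K$.*

(iii) *If $\delta\in\{0,1\}$ and $k\ge1$, then $h^*(\rho)=h_k$ for $\rho_k^-\le\rho<\rho_k^+$.*

*The upper bounds in (i) and (iii) hold already for $C^\infty$ maps on finite-dimensional $\ell^1$ spaces.*

*Proof.* We start with (ii). Choose $\tilde h\in(h,h_k)$. The sequence (2.1) for $\tilde h$ and $c=1$ satisfies
$$\mu_k<h_0,\qquad t_n+(1-t_n)\mu_n<\rho\quad(n<k).$$
By continuity, these inequalities persist for some $c\in(h/\tilde h,1)$. Put $\varepsilon=1/c-1$ and normalize by $K/c$. Given (2.6) for some $n<k$, the segment from $x_n$ to $x_n+s$ lies in $U(0,\rho)$. The second form of Lemma 2.1 then applies to $G_n$ of (2.7) and gives (2.6) for $n+1$. After $k$ steps, Lemma 4.1 applies to $G_k$. This proves (ii).

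It remains to construct counterexamples. We treat (i), where $k=0$, together with (iii).

*Choice of the data.* Take any $h''\in(h_0,1/2)$, and let $M$ be the first index with $a_M\le0$ for $h''$. Let $h'$ be the supremum of the starting values for which $a_0,\dots,a_M$ are all positive. Then $h_0\le h'\le h''$. By continuity, at $h'$ there is an $N$ with
$$a_0,\dots,a_{N-1}>0,\qquad a_N=0.$$
Put $h=T^{-k}(h')$, and let $t_n$ be given by (2.1) with $c=1$. In case (iii) we have $t_k\ge\rho_k^+>\rho$.

From now on the symbols in (4.1) refer to the initial triple $(1-t_k)(1,h',0)$. By homogeneity, $a_N=0$ is still the first nonpositive term.

*The space.* Let $X$ have the $\ell^1$ norm with respect to a basis consisting of $E_0,\dots,E_{2N+2}$ and of blocks numbered $0,\dots,k+N$. Each of the first $k$ blocks has vectors $Z_1,\dots,Z_m,V,W$, where $m=2$ if $\delta=0$ and $m=4$ if $\delta=1$. Each later block has only $Z_1,V$, and there we put $m=1$. Denote the vectors $Z_1$ and $V$ of block $n$ by $S_n$ and $V_n$.

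Define a commutative bilinear product $\circ$ by the following rules.

1. The product of vectors from two different blocks is the vector from the later block.
2. Inside block $n$, $Z_1\circ Z_j=Z_{j+1}$ for $j<m$, and every other $Z_i\circ Z_j$ is $V$. If $W$ is present, then $Z_1\circ V=W$. All remaining products are $S_{n+1}$.
3. For $i\in\{2n,2n+1\}$ and $j\ge i$, $E_i\circ E_j=E_{2n+2}$, except that $E_{2n}\circ E_{2n}=E_{2n+1}$.
4. For $n\ge0$ and $j\le2n+2$, $S_{k+n}\circ E_j=-E_{2n+2}$ and $V_{k+n}\circ E_j=E_{2n+2}$. In all other cases, a block vector times $E_j$ is $E_j$.

A vector whose index is out of range is read as $0$. Products of basis vectors have norm at most $1$, so $\circ$ has norm at most $1$. Let
$$F_0(x)=x-hS_0-\tfrac12x\circ x,\qquad x_0=0 .$$

*The first $k$ steps.* These use $F_0''$ itself. We claim that for $n\le k$ the point $x_n$ is a nonnegative combination of vectors from blocks before $n$, that $\|x_n\|=t_n$, and that $-F_0(x_n)=f_h(t_n)S_n$.

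Assume this for some $n<k$. By rule 1, $F_0'(x_n)$ multiplies the blocks from $n$ onward by $1-t_n$. By rule 2, $s^j$ is a positive multiple of $Z_j$ for $j\le m$. Since $\delta\in\{0,1\}$, identity (2.4) reduces to $2v=s^{m+1}+g\cdot g$, a positive multiple of $V$. Then $s\cdot v$ is a positive multiple of $W$, and each product in (2.5) is a positive multiple of $S_{n+1}$. The sum of coordinates is multiplicative on all the products involved, so the coefficients are those of the scalar iteration. This proves the claim.

Start the comparison sequence of Lemma 4.1 at $p_0=x_k$. Rules 1 and 2 give
$$p_n'=p_n+\Delta_nS_{k+n},\qquad p_{n+1}=p_n'+\Delta_n'V_{k+n}\quad(n<N),$$
and $\|p_n\|=1-b_n$ for $n\le N$.

*The last $N$ steps.* Let $\ell_n$ be the functional equal to $1$ on $S_{k+n}$ and to $-1$ on all other basis vectors. At $x_{k+n}$, $0\le n<N$, replace $F_0''$ by
$$C_n(\xi,\xi')=\ell_n(\xi)\ell_n(\xi')E_{2n+2},$$
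which has norm $1$. Let $P_j$ be the convex cone generated by $E_j$ and $E_{j+1}$. We claim that
$$\mathbf q_n:=x_{k+n}-p_n\in P_{2n},\qquad\|\mathbf q_n\|=q_n\qquad(0\le n\le N). \tag{4.6}$$
This is clear for $n=0$. Assume it for some $n$, and write $x=x_{k+n}$, $S=S_{k+n}$, $V=V_{k+n}$. Then $\|x\|=1-a_n$, and rules 3 and 4 give
$$x\circ E_j=(1-b_n)E_j+q_nE_{2n+2}\qquad(j\ge2n+1). \tag{4.7}$$
If $n<N$, the Neumann series shows that $F_0'(x)^{-1}$ exists. It also shows that this inverse preserves each of $P_{2n+1}$ and $P_{2n+2}$, and multiplies norms there by exactly $1/a_n$.

For $F_0$, identity (4.3) reads
$$F_0'(x)(y-p_n')=\mathbf q_n\circ(\Delta_nS-\tfrac12\mathbf q_n).$$
The right side lies in $-P_{2n+1}$ and has norm $a_nq_n'$. So $y-p_n'$ lies in $-P_{2n+1}$ and has norm $q_n'$. Since $s=\Delta_nS+(y-p_n')-\mathbf q_n$, we get $\ell_n(s)=\sigma_n$.

The product used by the method at $x$ is $\xi\cdot\xi'=-\ell_n(\xi)\ell_n(\xi')E_{2n+2}/a_n$. Hence $s^j=-\sigma_n^ja_n^{1-j}E_{2n+2}$ for $j\ge2$. It follows that $\mathbf r:=z-p_n'$ lies in $-P_{2n+1}$ and has norm $r_n$.

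Identity (4.4) reads
$$F_0'(x)(z+v-p_{n+1})=(\Delta_nS-\mathbf q_n+\tfrac12\mathbf r)\circ\mathbf r+\Delta_n'V\circ\mathbf q_n .$$
All four terms on the right lie in $P_{2n+2}$, and their norms add up to $a_n\kappa_n$. So $z+v-p_{n+1}$ lies in $P_{2n+2}$ and has norm $\kappa_n$. From $v=(z+v-p_{n+1})+\Delta_n'V-\mathbf r$ we get $\ell_n(v)=-(\kappa_n+\Delta_n'+r_n)$. Therefore
$$s\cdot v=\frac{\sigma_n(r_n+\kappa_n+\Delta_n')}{a_n}E_{2n+2},$$
which proves (4.6) for $n+1$.

*Conclusion.* By (4.7), $F_0'(x_{k+N})E_{2N+2}=a_NE_{2N+2}=0$. The iterates are distinct, because their block components are distinct. The second derivative was replaced only at points of norm at least $t_k$.

Lemma 3.1 now gives a smooth $F$ on which (1.2) breaks down, with $K=1+\varepsilon'$ and $\eta=T^{-k}(h')$. In case (iii), $F''$ is constant on $U(0,\rho)$ once $\varepsilon'$ is small. Letting $\varepsilon'\to0$ and $h''\to h_0$, we obtain $h^*(0)\le h_0$ in case (i) and $h^*(\rho)\le h_k$ in case (iii). Lemma 4.1 and part (ii) give the opposite inequalities. ∎

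REMARK 4.3. (a) For $\delta\in\{0,1\}$ and $\rho_k^+\le\rho<\rho_{k+1}^-$, monotonicity gives $h_k\le h^*(\rho)\le h_{k+1}$. We have not determined $h^*$ exactly in these gaps. Nor do we decide whether $h^*(1)=1/2$ for parameters outside (1.3).

(b) Theorem 3.2 of [1] requires $K\eta$ to lie below the positive zero of $tp(t)-1$. For $\delta\ge0$, the function $p$ defined there satisfies
$$p(t)\ge1+\tfrac t2+\tfrac12t(1+t)\big(1+(1+\tfrac t2)^2\big).$$
Thus $0.48\,p(0.48)>1$, and that theorem never reaches $K\eta=0.48$, whatever the modulus.

**5. Numerical examples.** Throughout, $\alpha=1$ and $\theta=0$.

EXAMPLE 5.1. Recurrence (4.1) gives the following rounded pairs $(\Delta_n+q_n,\,a_n)$.

| $\delta$ | $h$ | $n=1$ | $n=2$ | $n=3$ | outcome |
|---|---|---|---|---|---|
| 0 | 0.400 | (0.181, 0.407) | (0.132, 0.317) | (0.087, 0.360) | (4.2) holds |
| 0 | 0.405 | (0.189, 0.395) | (0.167, 0.270) | (0.335, 0.101) | $a_4<0$ |
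| 1 | 0.370 | (0.172, 0.438) | (0.137, 0.373) | (0.092, 0.417) | (4.2) holds |
| 1 | 0.375 | (0.181, 0.426) | (0.186, 0.314) | | $a_3<0$ |

So $0.400\le h_0\le0.405$ for $\delta=0$, and $0.370\le h_0\le0.375$ for $\delta=1$. Since $f_h$ has no real zero for $h>1/2$, no choice of modulus or restricted domain can raise the bound on $K\eta$ by more than 25% when $\delta=0$.

EXAMPLE 5.2. For $\delta=0$ we have
$$\Psi(h)=h+\tfrac12h^2+(1+h)(\tfrac12h^3+\tfrac18h^4),\qquad T(0.4917)<0.400,\qquad T(0.4923)>0.405.$$
Together with (4.5), such evaluations give the following enclosures.

| $\delta$ | $k$ | $h_k$ lies in | $h^*(\rho)=h_k$ at least on |
|---|---|---|---|
| 0 | 1 | (0.4917, 0.4923) | [0.493, 0.712] |
| 0 | 2 | (0.4993, 0.4995) | [0.863, 0.921] |
| 1 | 1 | (0.492, 0.493) | [0.493, 0.756] |

For both methods, half the radius used in [1] already allows $K\eta\le0.49$ when $w_0$ is sufficiently small. Enlarging the radius from $0.5/K$ to $0.7/K$ does not improve the best constant for $w_0=0$ at all.
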